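# A Short Proof of the Time-Dependent Stability Boundary in Guidance through Posterior Odds

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifier-free guidance (CFG) can make a discretized diffusion sampler overshoot when the guidance scale is large. For Gaussian mixtures with collinear means, Qiu, Yang, Yu and Li proved that the scalar Euler update is non-expansive whenever $0\le\omega(t)-1\le\omega_{\rm upper}(t)$, for an explicit boundary $\omega_{\rm upper}$. Their proof solves a matrix differential equation to whiten the dynamics, differentiates the resulting field, and bounds a posterior variance. We give a short, self-contained proof with the same hypotheses and the same constant that needs none of these steps. Projecting first reduces the whitening to one scalar product rule. Non-expansiveness then follows by comparing, at two points, the posterior odds that the component lies to the right of a threshold. The same comparison shows that the boundary is exact for two components.

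## 1 Introduction

Classifier-free guidance [Ho and Salimans, 2022] steers a diffusion model toward a label $y$ by sampling with the score

$$\omega\,\nabla\log p_t(x\mid y)-(\omega-1)\,\nabla\log p_t(x).$$

A large scale $\omega$ strengthens the conditioning, but it can also cause a finite step to push nearby states apart. The main theorem of Qiu et al. [2026, Theorem 4.6] gives, at each time, a range of scales for which this cannot happen in the scalar dynamics of a collinear Gaussian mixture model (GMM).

That theorem compares two points on a line. Its proof passes through a $d$-dimensional change of variables and the second moments of a posterior distribution. This suggests a question:

*can the boundary be read off directly from Bayes' rule at the two points?*

It can. The scalar guidance field is a posterior mean, so up to a constant it is a nonnegative combination of posterior tail probabilities. Moving the state to the right multiplies the odds of each tail by a factor whose upper and lower bounds are visible term by term. These two bounds give the two sides of non-expansiveness.

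### 1.1 Our Contribution

**A short proof at full strength.** We prove the theorem of Qiu et al., including the constant $16$ from their appendix, starting from the guided ODE in $\mathbb R^d$. The entire proof is in Appendices A.1 and A.2 and invokes no outside result.

| Task | Qiu et al. (their App. A.1–A.3) | This paper |
|---|---|---|
| Remove the conditional drift | Set up matrix and vector ODEs, and solve them by diagonalization | One scalar product rule |
| Find the scalar field | Transform the mixture and the guidance field, then project | Expand one square |
| Control the Euler step | Differentiate the field, identify a variance, and apply Popoviciu's inequality | Bound one ratio of positive sums |

Most of the saving in length comes from the first two rows. The variance argument in the third row is also brief once its standard ingredients are granted, so the saving there is in prerequisites. We never differentiate the field or form a second moment.

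**Exactness of the boundary.** As a by-product, we obtain a condition under which two points at a given distance are not pushed apart. For two components it is also necessary, so the constant $16$ cannot be increased.

## 2 Related Work

The usual way to control a posterior mean in Gaussian noise is to identify its derivative with a posterior covariance. This identity is due to Hatsell and Nolte [1971]; see Dytso et al. [2021]. For a bounded prior it is combined with the bound $\operatorname{Var}\le(\text{range})^2/4$ of Popoviciu [1935], as in a standard proof of Hoeffding's lemma [Rigollet and Hütter, 2023, Lemma 1.8]. Recent analyses of guidance [Peng and Ma, 2026, Proposition 3.3], denoisers [Wolf et al., 2026, Proposition 4.8] and softmax maps [Wang, 2026, Appendix A] also rely on covariance identities.

The ideas we use instead are known in other settings. That a monotone likelihood ratio orders tail probabilities is classical [Lehmann, 1955; Karlin and Rubin, 1956]. That the range of a log-likelihood ratio bounds the change in the log-odds of an event is used in the study of bounded-range privacy [Chen et al., 2026, Section 3.2], a notion due to Durfee and Rogers [2019]. The hyperbolic tangent estimate in Appendix A.3 is a case of the sharp comparison between total variation and Hilbert's projective metric by Cohen and Fausti [2023]. We claim no novelty for these facts, and we prove the cases we need.

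The closest work is Qiu et al. [2026], to whom the theorem, the model and the scalar coordinate below are due. Theirs is the only earlier proof of the theorem that we know. Before them, Wu et al. [2024, Proposition 6.1] found a transition from convergence to splitting for a discretized sampler on three aligned components. Jiang and Ma [2026] also cancel the linear drift by centering and normalizing.

## 3 Preliminaries

**Forward process.** Let $\mathrm dX_t=f(t)X_t\,\mathrm dt+g(t)\,\mathrm dB_t$ in $\mathbb R^d$. Then $X_t\mid X_0\sim\mathcal N(\gamma X_0,\sigma^2I)$, where

$$\dot\gamma=f\gamma,\qquad \frac{\mathrm d}{\mathrm dt}\sigma^2=2f\sigma^2+g^2,\qquad \gamma(0)=1,\quad\sigma(0)=0. \tag{1}$$

In particular, $\gamma>0$. We often omit the argument $t$.

**Guided sampling.** The guided probability flow ODE, run from $t=T$ down to $t=0$, is

$$\dot x=fx-\frac{g^2}{2}\Big[\omega\,\nabla\log p_t(x\mid y)-(\omega-1)\,\nabla\log p_t(x)\Big]. \tag{2}$$

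**Mixture model.** We work under Assumption 3.1 of Qiu et al.

**Assumption 3.1.** The data distribution is $\sum_{i=1}^N\pi_i\,\mathcal N(\mu_i,\Sigma)$, with weights $\pi_i>0$, and:

1. The common covariance $\Sigma$ is positive definite.
2. The means are $\mu_i=l_i\hat\mu$ for a unit vector $\hat\mu$.
3. $\Sigma\hat\mu=\lambda\hat\mu$ for some $\lambda>0$.

The label $y$ is any one of the components. At time $t$, component $i$ has law $\mathcal N(\gamma\mu_i,\Sigma_t)$, where $\Sigma_t=\gamma^2\Sigma+\sigma^2I$. Number the components so that $l_1\le\dots\le l_N$, and put

$$\Delta=l_N-l_1,\qquad s=\sqrt{\gamma^2\lambda+\sigma^2},\qquad a_i=\frac{\gamma(l_i-l_y)}{s},\qquad w_i=\pi_ie^{-a_i^2/2}.$$

## 4 Stability Analysis of CFG through Posterior Odds

### 4.1 From the Guided ODE to a Scalar Update

Measure position along $\hat\mu$ in standard deviations from the target mean:

$$v=\frac{\langle x-\gamma\mu_y,\hat\mu\rangle}{s}.$$

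Since $\Sigma_t\hat\mu=s^2\hat\mu$, this equals the coordinate $\langle\Sigma_t^{-1/2}(x-\gamma\mu_y),\hat\mu\rangle$ of Qiu et al.

**Lemma 4.1.** *(Proof in App. A.1) Under Assumption 3.1, every solution of (2) satisfies*

$$\dot v=\frac{g^2(\omega-1)}{2s^2}\,G_t(v),\qquad G_t(v)=\sum_i a_i\,q_i(v),\qquad q_i(v)=\frac{w_ie^{a_iv}}{\sum_jw_je^{a_jv}}. \tag{3}$$

Here $q_i(v)$ is the posterior probability of component $i$. An explicit Euler step for (3), backward in time with step size $\delta_t>0$, is

$$\Phi_t(v)=v-\eta\,G_t(v),\qquad \eta=\frac{g^2(\omega-1)\,\delta_t}{2s^2}. \tag{4}$$

This is the scalar update of Qiu et al. [2026, Eq. (16)].

### 4.2 The Time-Dependent Stability Boundary

**Theorem 4.2** (Qiu et al., 2026, Theorem 4.6)**.** *(Proof in App. A.2) Under Assumption 3.1, suppose that*

$$0\le\omega(t)-1\le\omega_{\rm upper}(t):=\frac{16}{\Delta^2}\cdot\frac{[\gamma^2(t)\lambda+\sigma^2(t)]^2}{g^2(t)\,\gamma^2(t)\,\delta_t}. \tag{5}$$

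*Then $|\Phi_t(u)-\Phi_t(v)|\le|u-v|$ for all $u,v\in\mathbb R$.*

The factor $16/\Delta^2$ does not depend on $t$, so (5) gives the $\Theta(\cdot)$ scaling in the original statement. If $\Delta=0$ or $g(t)=0$, then $\Phi_t$ is the identity and we read the bound as $+\infty$. We exclude these trivial cases from now on.

*Proof Sketch.* Let $L=a_N-a_1$, and move $v$ to the right by $h$. The log-odds of each tail $\{i>k\}$ increase by an amount in $[0,Lh]$, so its probability increases by an amount in $[0,Lh/4]$. Summing the tails against the gaps $a_{k+1}-a_k$ shows that $G_t$ increases by an amount in $[0,L^2h/4]$. Condition (5) says exactly that $0\le\eta L^2/4\le2$.

### 4.3 Exact Characterization in a Two-Component GMM

The comparison of odds also gives information above the boundary. The following result is not needed for Theorem 4.2.

**Proposition 4.3.** *(Proof in App. A.3) Under Assumption 3.1, let $\omega(t)-1=\rho\,\omega_{\rm upper}(t)$ with $\rho\ge0$. Let $L=\gamma\Delta/s$ and $h>0$. If*

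$$\rho\tanh(Lh/4)\le Lh/4, \tag{6}$$

*then $|\Phi_t(v+h)-\Phi_t(v)|\le h$ for every $v$. For $N=2$, with any weights and either target, the converse also holds.*

When $\rho>1$, condition (6) fails for small $h$. Hence, for two components and $\omega(t)\ge1$, the update is non-expansive if and only if (5) holds.

## 5 Conclusion

The stability boundary follows from two observations. The conditional drift leaves the standardized coordinate unchanged, and a shift of that coordinate changes the log-odds of every posterior tail by a controlled amount. The constant comes from the inequality $p(1-p)\le1/4$.

**Limitations and Future Work.** Like the original theorem, our result concerns exact scores and an Euler step taken in the coordinate $v$. An Euler step in $x$ is in general a different map. The tail argument uses the ordering of the means along a line, so other configurations would need a different argument.

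## Appendix A: Proofs

### A.1 Scalar Reduction

*Proof of Lemma 4.1.* We have $\Sigma_t^{-1}\hat\mu=\hat\mu/s^2$ and $x-\gamma\mu_i=(x-\gamma\mu_y)-sa_i\hat\mu$. Expanding the square in the Gaussian density gives $p_t(x\mid i)=p_t(x\mid y)\,e^{a_iv-a_i^2/2}$. Therefore

$$p_t(x)=p_t(x\mid y)\sum_iw_ie^{a_iv}.$$

Since $\nabla v=\hat\mu/s$, the components of the two scores along $\hat\mu$ are

$$\langle\nabla\log p_t(x\mid y),\hat\mu\rangle=-\frac vs,\qquad \langle\nabla\log p_t(x),\hat\mu\rangle=\frac{G_t(v)-v}{s}.$$

Differentiate $sv=\langle x-\gamma\mu_y,\hat\mu\rangle$ in time, using (2) and $\dot\gamma=f\gamma$:

$$\dot s\,v+s\,\dot v=\Big(fs+\frac{g^2}{2s}\Big)v+\frac{g^2(\omega-1)}{2s}\,G_t(v).$$

By (1), $\frac{\mathrm d}{\mathrm dt}s^2=2fs^2+g^2$, so $\dot s=fs+g^2/(2s)$. The first terms on the two sides cancel, leaving (3). ∎

### A.2 Non-Expansiveness

*Proof of Theorem 4.2.* Let $L=a_N-a_1=\gamma\Delta/s$. By (4), hypothesis (5) reads $0\le\eta\le8/L^2$.

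For $1\le k<N$, let $Q_k=\sum_{i>k}q_i\in(0,1)$. Substituting $a_i=a_1+\sum_{k<i}(a_{k+1}-a_k)$ in the definition of $G_t$ gives

$$G_t=a_1+\sum_{k=1}^{N-1}(a_{k+1}-a_k)\,Q_k. \tag{7}$$

Now replace $v$ by $v+h$, with $h>0$, in the odds

$$\frac{Q_k(v)}{1-Q_k(v)}=\frac{\sum_{i>k}w_ie^{a_iv}}{\sum_{i\le k}w_ie^{a_iv}}. \tag{8}$$

The numerator is multiplied by a factor in $[e^{a_kh},e^{a_Nh}]$, and the denominator by a factor in $[e^{a_1h},e^{a_kh}]$. So the log-odds increase by an amount in $[0,Lh]$.

The function $p\mapsto\log\frac p{1-p}$ has slope $\frac1{p(1-p)}\ge4$, so $Q_k$ increases by an amount in $[0,Lh/4]$. The gaps in (7) are nonnegative and sum to $L$, so $G_t$ increases by an amount in $[0,L^2h/4]$. Since $0\le\eta\le8/L^2$,

$$\Phi_t(v+h)-\Phi_t(v)=h-\eta\,\big[G_t(v+h)-G_t(v)\big]\in[-h,h].\qquad∎$$

### A.3 Finite Distances and Two Components

*Proof of Proposition 4.3.* Write the log-odds of $Q_k$ at $v$ and $v+h$ as $c-b/2$ and $c+b/2$. The comparison following (8) does not involve $\eta$, and it gives $0\le b\le Lh$. Hence

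$$Q_k(v+h)-Q_k(v)=\frac{\sinh(b/2)}{\cosh c+\cosh(b/2)}\le\tanh(b/4)\le\tanh(Lh/4).$$

By (7),

$$0\le G_t(v+h)-G_t(v)\le L\tanh(Lh/4). \tag{9}$$

The inequality $|\Phi_t(v+h)-\Phi_t(v)|\le h$ is therefore equivalent to $\eta\,[G_t(v+h)-G_t(v)]\le2h$. Since $\eta=8\rho/L^2$, this follows from (6) and (9).

If $N=2$, the log-odds of $Q_1$ equal $\log(w_2/w_1)+Lv$. Thus $b=Lh$, and we can choose $v$ so that $c=0$. At that $v$ the upper bound in (9) is attained, so (6) is also necessary. ∎
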